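# From $n^{2(d-1)}$ to $n^{d-1}$ Subproblems: Additive Approximation of Optimal Penetrations among Weighted Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal penetration is a ray that meets a target region of a weighted subdivision and has the least weighted length. For $n$ vertices in $d$-D ($d=2,3$), Chen, Daescu, Hu, Wu and Xu reduced its computation to $O(n^{2(d-1)})$ nonlinear optimization problems. We halve this exponent when an additive error of $\varepsilon$ times the largest weight times the diameter is allowed. For fixed $\varepsilon$, we need only $\tilde O(n^{d-1})$ subproblems, each with an affine objective. Our Monte Carlo algorithms take total time $\tilde O(n)$ in 2-D. In 3-D they take $\tilde O(n^2)$ for a convex target and $\tilde O(n^{7/3+\delta})$ for any target. Coordinates are integers, and $\tilde O$ hides factors polynomial in their bit length and in $\log n$. We also give conditional lower bounds: the exponent 2 in 3-D is optimal, and a relative guarantee on all inputs requires the old exponent.

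## 1 Introduction

We consider the optimal penetration problem of Chen, Daescu, Hu, Wu and Xu [7]. A subdivision $R$ in 2-D or 3-D consists of closed simple polygons or polyhedra $R_i$, with disjoint interiors and $n$ vertices in total. Their boundaries are given as $O(n)$ *facets* (segments or triangles). One region is the *target* $T$. The target and the free space outside $R$ have weight zero, and every other region has a weight $w_i>0$. Let $w$ be the resulting weight function. A point shared by several regions takes the largest of their weights, which matters only for rays running along a boundary.

A *penetration* is a ray $L$ that starts outside the convex hull of $R$ and meets $T$. Its cost is
$$S(L)=\int_L w\,ds .$$
In problem P1 the integral stops at the first point of $T$. In problem P2 it runs over the whole ray. We write OPT for the infimum of the costs. The two problems model an implanted source and an external beam in radiation therapy, and P1 also models drilling toward a deposit [7].

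The algorithms of [7] divide the space of lines into $O(n^{2(d-1)})$ cells. On each cell the cost is a nonlinear expression with up to $\Theta(n)$ terms, which is passed to a numerical solver. Chen, Hu and Xu [8] extended the approach to beams. Daescu and Palmer [10] showed that in the plane an optimal link between two regions passes through a vertex, and Daescu et al. [9] studied the resulting sums of fractions. Vigneron [18] gave a $(1+\varepsilon)$-approximation scheme for the optimal ray in any fixed dimension, again based on an arrangement in the space of lines. To our knowledge, no earlier exact algorithm or approximation scheme has a worst-case exponent below $2(d-1)$.

We now state our results. Let $w_{\max}$ be the largest weight and $\Delta$ the diameter of $R$. The vertices have $b$-bit integer coordinates, and $\tilde O$ hides factors $(b+\log n)^{O(1)}$.

**Theorem 1** *Let $d\in\{2,3\}$ and $1/n\le\varepsilon\le1$. For both P1 and P2, a penetration of cost at most $\mathrm{OPT}+\varepsilon\, w_{\max}\Delta$ can be found with probability at least $1-1/n$, by approximately solving $\tilde O(n^{d-1}/\varepsilon^{d})$ subproblems with affine objectives. The total time is*

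*(a) $\tilde O(n/\varepsilon^4)$ if $d=2$;*

*(b) $\tilde O(n^2/\varepsilon^5)$ if $d=3$ and $T$ is convex;*

*(c) $\tilde O(n^{7/3+\delta}/\varepsilon^5)$ if $d=3$ and $T$ is arbitrary, for any fixed $\delta>0$.*

The other regions may be nonconvex and very thin. Time counts arithmetic operations. Outside the range searching structures used in (c), all geometric quantities are rationals of $O(b+\log n)$ bits.

Suppose that $\mathrm{OPT}\ge w_{\max}\Delta/\kappa$ for a known $\kappa$ with $1\le\kappa\le\varepsilon n$. Then Theorem 1, applied with $\varepsilon/\kappa$, gives a $(1+\varepsilon)$-approximation. For example, $\kappa=O(1)$ when the positive weights have bounded ratio and the target lies at distance $\Omega(\Delta)$ from the free space.

Our algorithms do not find the exact optimum, and they give no gain when $\kappa$ is very large. Part (b) of the next theorem indicates that this is unavoidable. The two hypotheses are stated in Section 4.

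**Theorem 2** *The following hold for P1 and P2 and every $\delta>0$, even if $R$ and all its regions are convex and all coordinates and weights have $O(\log n)$ bits.*

*(a) Under the $q$-AP Hypothesis for some $q\ge4$, there is a constant $\varepsilon>0$ such that additive error $\varepsilon\, w_{\max}\Delta$ cannot be achieved in 3-D in $O(n^{2-\delta})$ time.*

*(b) Under SETH, for $d=2,3$, a penetration of cost at most $2\,\mathrm{OPT}$ cannot be found in $O(n^{2(d-1)-\delta})$ time.*

The reason for the saving is that the cost typically only bends, without jumping, between adjacent cells of [7]. If a line moves by $\rho$ in an evenly spread scene, it passes about $n\rho$ bends, each causing an error of about $\rho$. The cost is therefore nearly affine up to $\rho\approx n^{-1/2}$, although its formula changes at $\rho\approx n^{-1}$. This count is in the spirit of the piecewise polynomial approximation of Birman and Solomjak [5].

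Our main tool is a distribution of random slabs that makes the count valid for every scene. We combine it with the net argument of Haussler and Welzl [14] and with the classical choice of a basis of maximum determinant (see [3]). The lower bounds use perforated screens, following Gajentaan and Overmars [13] and Fischer [12].

## 2 The 2-D Case

This section proves Theorem 1(a). There are two tasks: to cover the relevant lines by a few cells on which the cost is nearly affine, and to optimize over each cell. Except for the cell construction and the data structures, the arguments are written for both $d=2$ and $d=3$.

We use three known facts.

* A planar subdivision of size $n$ supports point location in $O(\log n)$ time after $O(n\log n)$ preprocessing [17].
* A simple polygon supports ray shooting within the same bounds [15].
* Consider any number of strict polynomial inequalities of bounded degree, in a bounded number of variables, with $\tau$-bit integer coefficients. If the system is solvable, it has a rational solution of $O(\tau)$ bits [4].

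It suffices to achieve error $O(\varepsilon)w_{\max}\Delta$, and we may assume that $1/\varepsilon\ge4$ is an integer. Scale the weights so that $w_{\max}=1$. Let $\Delta_0\le\Delta$ be the longest side of the bounding box of $R$. Translate $R$ and divide by $3\Delta_0$, so that $R\subseteq[1/3,2/3]^d$ and all vertex coordinates are multiples of $1/M$, where $M=3\Delta_0n/\varepsilon$. Our goal is now error $O(\varepsilon)$.

Write points as $(x,y)$ with $y\in\mathbb R^{d-1}$. We try all $2d$ *frames*, that is, all choices of a signed coordinate axis as the $x$-axis. In some frame, any given ray has direction $(1,m)$ with $|m|_\infty\le1$. A *line* will mean the graph of a function $y_L(x)=p+mx$, directed by increasing $x$. We identify it with the point $(y_L(0),y_L(1))\in\mathbb R^{2(d-1)}$.

For $j=1,\dots,1/\varepsilon$, let $I_j=[(j-1)\varepsilon,j\varepsilon]$. Put $\xi_j=j\varepsilon$ for P1 and $\xi_j=1$ for P2, and define
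$$F_j(L)=\int_0^{\xi_j}w(x,y_L(x))\,dx,\qquad S_j(L)=\sqrt{1+|m|^2}\;F_j(L).$$
If $L$ meets $T$ at a point with $x\in I_j$, then $L$ gives a penetration of cost at most $S_j(L)$.

Let $G$ be the set of odd multiples of $1/(2M)$ in $[0,1]$. Along any line, $w$ is a step function with $O(n)$ steps. Hence
$$F_j(L)=\frac1M\sum_{x\in G,\ x\le\xi_j}w(x,y_L(x))\ \pm O(\varepsilon).\tag{1}$$

### 2.1 A Slab Approach

Fix a vertex $o$ of $R$. For each facet $f$ of each region $R_i$, form the simplex $\mathrm{conv}(\{o\}\cup f)$, and discard it if it is flat. Give it coefficient $w_i$ if $o$ is on the inner side of the hyperplane of $f$, and $-w_i$ otherwise. At a generic point, the coefficients of the simplices containing that point add up to $w$. To see this, walk from the point directly away from $o$, and count exits minus entries for each region.

Intersect each simplex with the halfspaces $x\ge1/3$, $x\le2/3$ and $x\le\xi_j$. This gives $O(n)$ polytopes $P$ with coefficients $|c_P|\le1$. Each is described by $O(1)$ affine inequalities $h\ge0$, including these three. Let $H$ consist of all these functions $h$, together with an equation for the hyperplane of each facet of $R$. Their coefficients have $O(b+\log n)$ bits. Let $\varphi_P(L)$ be the length of the projection of $L\cap P$ on the $x$-axis.

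**Observation 1** *If $L$ lies in no hyperplane $h=0$ with $h\in H$, then $F_j(L)=\sum_P c_P\,\varphi_P(L)$.*

For an affine function $h$, put $h_L(x)=h(x,y_L(x))$. Let $\|\cdot\|$ be the maximum norm on $[0,1]$. Let $B=2^{C(b+\lceil\log n\rceil)}$ for a large integer constant $C$; in particular $B\ge\max(8,n/\varepsilon)$. We call $L$ *regular* if it meets $[1/3,2/3]^d$, has $|m|_\infty\le2$, and satisfies $1/B\le\|h_L\|\le B$ for all $h\in H$.

**Lemma 1** *For some frame and some $j$, there is a regular line $L^*$ that meets $\partial T$ at a point with $x\in I_j$ and has $S_j(L^*)\le\mathrm{OPT}+O(\varepsilon)$.*

*Proof.* Take a penetration of cost at most $\mathrm{OPT}+\varepsilon$, in a frame where $|m|_\infty\le1$. Let $z$ be its first point in $T$. Move $z$ slightly into the interior of $T$, and move the line with it. Since $w$ is upper semicontinuous, Fatou's lemma shows that a small enough move increases the weighted length (up to $z$, for P1) by at most $\varepsilon$.

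A generic such move has three further properties:

* $z$ is on no facet hyperplane;
* neither the abscissa of $z$ nor a coordinate of $m$ is a multiple of $\varepsilon$;
* $h_L(x)\ne0$ for all $x\in G$ and $h\in H$.

The last property is attainable because a function of $H$ that does not depend on $y$ vanishes only at a multiple of $1/M$.

Now regard $p$, $m$ and the abscissa of $z\in L$ as unknowns. Require that $z$ stay on the same side of each facet hyperplane. Require that its abscissa and the coordinates of $m$ stay between the same consecutive multiples of $\varepsilon$. Require also that all $h_L(x)$ with $x\in G$ keep their signs. These are strict inequalities of degree at most two, so they have a rational solution $L^*$ of $O(b+\log n)$ bits.

This line meets $T$ in the same interval $I_j$. Each $\|h_{L^*}\|$ is a nonzero rational of $O(b+\log n)$ bits, so $L^*$ is regular. The sum in (1) is unchanged, so $S_j(L^*)\le\mathrm{OPT}+O(\varepsilon)$. Finally, lower $j$ if necessary so that $I_j$ contains the abscissa of the first point of $L^*$ in $T$. This does not increase $S_j$ or affect regularity. ∎

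Fix the frame and $j$. A *slab* is a pair $(h,\rho)$, where $h$ is any affine function and $\rho>0$. It *contains* $L$ if $\|h_L\|\le\rho$. It *distinguishes $L$ from $L'$* if it contains $L$ and $\|h_{L'}-h_L\|\ge\rho/8$.

A *random slab* is drawn by the following independent uniform choices.

1. Choose one of $O(n)$ *items*. An item is either a function $h\in H$, or an ordered pair $(h,\tilde h)$ of functions from the description of one polytope $P$.
2. Choose $\lambda$ and $\rho$ among the powers of two in $[B^{-3},B^3]$.
3. Choose $\alpha$ and $\alpha'$ among the multiples of $\lambda/B^2$ in $[-\lambda,\lambda]$.

For a single function, the slab is $(h-(1-x)\alpha-x\alpha',\ \rho)$. For a pair, it is $(h-\alpha\tilde h,\ \rho)$. A subinterval of $[-\lambda,\lambda]$ of length $l\ge2\lambda/B^2$ receives $\alpha$ with probability $\Omega(l/\lambda)$, and likewise for $\alpha'$.

The next lemma bounds the departure of $F_j$ from an affine function by the probability of a distinguishing slab. Put $\mu=1/(n\log^2B)$.

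**Lemma 2** *There is a constant $c>0$ such that every regular line $L$ has an affine function $A_L$ on the space of lines with the following property. If a random slab distinguishes $L$ from $L'$ with probability at most $c\varepsilon\mu$, then $|F_j(L')-A_L(L')|=O(\varepsilon)$.*

*Proof.* For $h\in H$, let $x_h$ be the root of $h_L$, viewed as a function of the line. If $\varphi_P(L)>0$, choose functions $h$ and $\tilde h$ of $P$ that vanish at the left and right ends of $L\cap P$, respectively. By regularity, $L$ crosses both hyperplanes transversally. Let $A_P$ be the first-order Taylor polynomial of $x_{\tilde h}-x_h$ at $L$. If $\varphi_P(L)=0$, let $A_P=0$. Set $A_L=\sum_Pc_PA_P$.

Now let $L'$ satisfy the hypothesis, and let $L_t=(1-t)L+tL'$ for $t\in[0,1]$. For $h\in H$, put
$$r_h=\|h_L\|,\qquad e_h=h_{L'}-h_L,\qquad \theta_h=\|e_h\|/r_h .$$
Thus $h_{L_t}=h_L+te_h$. Each range prescribed below for $\lambda$ or $\rho$ lies in $[B^{-3},B^3]$ and contains a power of two.

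*Step 1: single functions.* Suppose $\theta_h\ge1/B$, and let $\theta=\min(\theta_h,1/2)$. Consider the draws with item $h$ in which
$$\lambda\in[\tfrac32r_h,3r_h],\quad \rho\in[\theta r_h,2\theta r_h],\quad|\alpha-h_L(0)|\le\theta r_h,\quad|\alpha'-h_L(1)|\le\theta r_h .$$
Each such slab contains $L$. It distinguishes $L$ from $L'$ because $\|e_h\|\ge\rho/2$. These draws have probability $\Omega(\theta^2\mu)$.

Draws with different items are disjoint events, so the values $\theta^2$ add up to $O(c\varepsilon)$. The functions with $\theta_h<1/B$ contribute $O(n/B^2)$ to $\sum\theta_h^2$. For small enough $c$ we conclude that
$$\theta_h\le\tfrac18\ \text{ for all }h\in H,\qquad\sum_h\theta_h^2=O(\varepsilon).\tag{2}$$
In particular, Observation 1 applies to every $L_t$.

*Step 2: motion of a root.* Call $h$ *active* if $h_{L_t}$ has a root in $[1/3,2/3]$ for some $t$. Let $g_h(t)$ be the slope of $h_{L_t}$. At such a time, $|g_h(t)|\ge\frac32\|h_{L_t}\|\ge\frac{21}{16}r_h$. Also $|\dot g_h|\le2\|e_h\|\le r_h/4$, where a dot denotes the derivative in $t$. Hence for active $h$ the slope has constant sign, and
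$$r_h\le|g_h(t)|\le3r_h\qquad\text{for all }t\in[0,1].\tag{3}$$
The root $x_h(t)$ is a linear fractional function of $t$, with
$$\dot x_h=-e_h(x_h)/g_h,\qquad \ddot x_h=-2\dot g_h\dot x_h/g_h .$$
So $|\ddot x_h|\le4\theta_h^2$ whenever $x_h\in[0,1]$.

*Step 3: pairs.* A pair $(h,\tilde h)$ *meets* at time $t_0$ if $h_{L_{t_0}}$ and $\tilde h_{L_{t_0}}$ have a common root $x_0\in[1/3,2/3]$. Both functions are then active. Let $g$ and $\tilde g$ be their slopes at $t_0$, and put
$$E=e_h/g-e_{\tilde h}/\tilde g,\qquad s=\|E\| .$$
By Step 2, $|\dot x_h(t_0)-\dot x_{\tilde h}(t_0)|=|E(x_0)|\le s$. By (2) and (3), $s\le1/4$.

On $L_{t_0}$, both $h/g$ and $\tilde h/\tilde g$ equal $x-x_0$. Their difference on $L_t$ is therefore $(t-t_0)E$. Let $\alpha=(1+\gamma)g/\tilde g$ with $|\gamma|\le s$, and let $k=h-\alpha\tilde h$. Then
$$k/g=(h/g-\tilde h/\tilde g)-\gamma\,\tilde h/\tilde g .$$
By (2) and (3),
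$$\|k_L\|\le2s|g|,\qquad\|k_{L'}-k_L\|\ge\tfrac78\,s|g| .$$
So $(k,\rho)$ distinguishes $L$ from $L'$ whenever $\rho\in[2s|g|,4s|g|]$.

Suppose $s\ge1/B$. For $\lambda\in[\frac54|g/\tilde g|,\frac52|g/\tilde g|]$, the admissible values of $\alpha$ fill a subinterval of $[-\lambda,\lambda]$ of length at least $\frac45s\lambda$. These draws therefore have probability $\Omega(s\mu)$.

Let $s_{h,\tilde h}$ be the largest $s$ over the meetings of the pair, or zero if it never meets. The pairs with $s_{h,\tilde h}<1/B$ contribute $O(n/B)$ in total. Adding probabilities over the other pairs gives
$$\sum_{(h,\tilde h)}s_{h,\tilde h}=O(\varepsilon).\tag{4}$$

*Step 4: one polytope.* An inactive function of $P$ has constant sign for $x\in[1/3,2/3]$ and $t\in[0,1]$. If one is negative, then all $\varphi_P(L_t)$ and $A_P$ are zero. Otherwise the inactive functions can be dropped, and
$$\varphi(t):=\varphi_P(L_t)=\max\Big(0,\ \min_{g_h<0}x_h(t)-\max_{g_h>0}x_h(t)\Big).$$
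Here $h$ ranges over the active functions of $P$, which include $x-1/3$ and $2/3-x$.

Two linear fractional functions either coincide or agree at most twice. So $\varphi$ is continuous and has $O(1)$ pieces. On each piece it is zero or a difference of two roots lying in $[1/3,2/3]$, and Step 2 bounds its second derivative.

Consider a breakpoint. If $\varphi>0$ there, each end of the chord can only be handed to a root that it meets at that time. If $\varphi=0$ there, each one-sided derivative is zero or the difference of the velocities of two meeting roots. In both cases $\dot\varphi$ jumps by at most a sum of two values $s_{h,\tilde h}$. The same reasoning at $t=0$ bounds the difference between $\dot\varphi(0^+)$ and the derivative of $A_P(L_t)$. Since $\varphi(0)=A_P(L)$, integration gives
$$|\varphi_P(L')-A_P(L')|=O\Big(\sum_{h\text{ of }P}\theta_h^2+\sum_{(h,\tilde h)\text{ of }P}s_{h,\tilde h}\Big).$$
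We list the functions of different polytopes separately in $H$, so summing over $P$ and applying (2) and (4) proves the lemma. ∎

### 2.2 Computing the Cells

Let $\Sigma$ consist of $C'(n/\varepsilon)\log^3B$ independent random slabs, for a large constant $C'$, together with the *grid slabs*
$$(y_i-(1-x)\alpha-x\alpha',\ \varepsilon),\qquad 1\le i\le d-1,\quad\alpha,\alpha'\in\varepsilon\mathbb Z\cap[-2,2].$$
Since $\varepsilon=\Omega(1/n)$, we have $|\Sigma|=\tilde O(n/\varepsilon)$.

**Lemma 3** *With probability at least $1-1/B$, every regular line $L$ has an affine function that is within $O(\varepsilon)$ of $S_j(L')$ at every $L'$ from which no slab of $\Sigma$ distinguishes $L$. All such $L'$ have $|m'|_\infty\le3$.*

*Proof.* There are $B^{O(1)}$ possible random slabs. Whether one of them distinguishes $L$ from $L'$ is decided by $O(1)$ linear inequalities in $(L,L')\in\mathbb R^{4(d-1)}$. So only $B^{O(1)}$ different sets of distinguishing slabs occur. A set of probability above $c\varepsilon\mu$ is missed by $\Sigma$ with probability at most $\exp(-cC'\log B)$. By the union bound, $\Sigma$ hits all such sets with probability at least $1-1/B$. Lemma 2 then applies to every pair $(L,L')$ in the statement.

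For each $i$, some grid slab for $y_i$ contains $L$. None of these distinguishes $L$ from $L'$, so $|m'-m|_\infty\le\varepsilon/4$. As $0\le F_j\le1$, the function $\sqrt{1+|m|^2}\,A_L$ is as required. ∎

Now let $d=2$. The *normal* of a slab $(h,\rho)$ is $\nabla_yh/\rho$. If it is nonzero, then $(h_L(0)/\rho,\ h_L(1)/\rho)$ are affine coordinates on the space of lines. In them, the lines contained in the slab form the square $[-1,1]^2$. Cut this square into squares of side $1/20$. Doing so for all slabs of $\Sigma$ with nonzero normal produces our *cells*, which may overlap.

Given a regular $L$, choose among the slabs of $\Sigma$ containing $L$ one whose normal has the largest absolute value. The grid slabs ensure that this value is positive. Take a cell of this slab that contains $L$. For $L'$ in the cell, $\|h_{L'}-h_L\|/\rho\le1/20$ holds for the chosen slab. By maximality it holds for every slab of $\Sigma$ containing $L$. So no slab of $\Sigma$ distinguishes $L$ from $L'$.

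Call a cell *good* if its lines have $|m|_\infty\le3$ and $S_j$ is within $O(\varepsilon)$ of an affine function on it, with the constant of Lemma 3. We have proved the following.

**Lemma 4** *In 2-D, one can generate $\tilde O(n/\varepsilon)$ cells in $\tilde O(n/\varepsilon)$ time so that, with probability at least $1-1/B$, every regular line lies in a good cell.*

### 2.3 Solving the Optimization Problem Instances

We do not test which cells are good. Each cell proposes at most one penetration, and the proposals are compared at the end.

We first need to estimate costs. Choose $O(\varepsilon^{-2}\log B)$ random abscissae from $G$, and prepare the cross-section of $R$ at each for point location. No vertex of $R$ lies on these cross-sections. In 2-D each is a sorted list, and in 3-D each is a planar subdivision of size $O(n)$. Preparation takes $\tilde O(n/\varepsilon^2)$ time.

We can then estimate the sum in (1) in $\tilde O(\varepsilon^{-2})$ time per line. Consider any $B^{O(1)}$ lines with $|m|_\infty\le3$, chosen independently of the sample. By Hoeffding's inequality, all their values $S_j$ are estimated within $O(\varepsilon)$ with probability at least $1-1/B$.

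Next we describe a cell geometrically. If its square has center $(a,a')$, put
$$v=40\,\big(h/\rho-(1-x)a-xa'\big).$$
Then $(x,v)$ are affine coordinates of space. The cell consists of the lines whose values $(v(0),v(1))$ lie in $[-1,1]^{2(d-1)}$. The cells of Section 3 have the same form, with $v\in\mathbb R^2$. We process each cell in three steps.

1. Estimate $S_j$ at the origin and at the unit coordinate vectors of this cube. Let $A$ be the affine function that interpolates the estimates.
2. Divide $I_j\times[-1,1]^{d-1}$ into $O(\varepsilon^{-(d-1)})$ closed boxes of side $\varepsilon$ in the coordinates $(x,v)$. For each box make a *target query*. It returns a point of $T$ in the box, and may return nothing only if the box misses $\partial T$.
3. For each returned point, minimize $A$ over the lines of the cell through that point. This is a linear program of constant size. Propose the line with the smallest value of $A$.

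**Lemma 5** *Suppose a good cell contains the line $L^*$ of Lemma 1, and the estimates in step 1 have error $O(\varepsilon)$. Then the cell proposes a line with $S_j\le\mathrm{OPT}+O(\varepsilon)$.*

*Proof.* The cell is good and $A$ interpolates at an affine basis of the cube. So $|A-S_j|=O(\varepsilon)$ throughout the cell. As $S_j=O(1)$ there, $A$ has bounded coefficients.

Some box contains a point of $L^*\cap\partial T$, and its query returns a point $(x_0,v_0)\in T$. Along $L^*$, each coordinate of $v$ has slope at most 2 in absolute value. Its value at $x_0$ therefore differs from the corresponding coordinate of $v_0$ by at most $3\varepsilon$.

Suppose a coordinate must be increased. Raise both of its end values continuously by up to $9\varepsilon$, stopping either one when it reaches 1. Since $x_0\in[1/3,2/3]$, the value at $x_0$ either grows by at least $3\varepsilon$ or reaches 1. So it passes through the required value. Decreases are symmetric.

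Thus the cell has a line through $(x_0,v_0)$ within $9\varepsilon$ of $L^*$ in every coordinate. The proposed line therefore has $A\le A(L^*)+O(\varepsilon)$, and the lemma follows. ∎

Run this procedure for all frames, all $j$ and all cells. Discard proposals with $|m|_\infty>3$. Estimate $S_j$ for the others with a fresh sample, and return the one with the smallest estimate. Every proposal is a penetration of cost at most its value $S_j$. So the output has cost at most $\mathrm{OPT}+O(\varepsilon)$, except with probability $O(1/B)\le1/n$.

It remains to answer target queries in 2-D. Since $\partial T$ is connected, a box that meets it either contains it or has a side that meets it. The first case is detected by testing one vertex of $T$.

For the second case, join a highest and a lowest vertex of $T$ to the boundary of $[0,1]^2$ by vertical segments. This divides $[0,1]^2$ into $T$ and two simple polygons. A side of the box, clipped to $[0,1]^2$, is then traced with $O(1)$ point location and ray shooting queries.

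A cell thus takes $\tilde O(\varepsilon^{-2})$ time, and there are $\tilde O(n/\varepsilon^2)$ cells over all $j$. This proves Theorem 1(a).

## 3 The 3-D Case

Lemmas 1, 2, 3 and 5 already cover $d=3$. We need to supply the cells and the target queries.

The space of lines now has dimension four, but one slab restricts two of the four coordinates. Take any two slabs $(h_1,\rho_1)$ and $(h_2,\rho_2)$ of $\Sigma$ whose normals $\nu_i=\nabla_yh_i/\rho_i$ are linearly independent. The values of $h_1/\rho_1$ and $h_2/\rho_2$ on a line at $x=0$ and $x=1$ are affine coordinates. In them, the lines contained in both slabs form the cube $[-1,1]^4$. Cut it into cubes of side $1/20$; these are the cells. Each slab supplies one coordinate $v_i$, defined as in Section 2.3.

Let $L$ be regular. Among the pairs of slabs of $\Sigma$ that contain $L$, choose one that maximizes $|\det(\nu_1,\nu_2)|$. The grid slabs ensure that the maximum is positive. By Cramer's rule, any slab $(h,\rho)\in\Sigma$ containing $L$ has normal $a_1\nu_1+a_2\nu_2$ with $|a_1|,|a_2|\le1$. If $L'$ and $L$ lie in the same cell of the chosen pair, then
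$$\|h_{L'}-h_L\|/\rho\le\sum_{i=1,2}\|\nu_i\cdot(y_{L'}-y_L)\|\le\tfrac1{10}<\tfrac18 .$$
So no slab of $\Sigma$ distinguishes $L$ from $L'$, and Lemma 3 gives the following.

**Lemma 6** *In 3-D, one can generate $\tilde O(n^2/\varepsilon^2)$ cells in $\tilde O(n^2/\varepsilon^2)$ time so that, with probability at least $1-1/B$, every regular line lies in a good cell.*

Over all $j$ there are $\tilde O(n^2/\varepsilon^3)$ cells. They require $\tilde O(n^2/\varepsilon^5)$ target queries and $\tilde O(n^2/\varepsilon^5)$ other work.

Since $\partial T$ is connected, a query again reduces to testing one vertex of $T$ and the six faces of the box. Each face lies in a plane $x=\mathrm{const}$ or $v_i=\mathrm{const}$. The function $v_i$ is determined by one slab and one of $O(1)$ centers, regardless of the other slab. So all the faces lie in only $\tilde O(n/\varepsilon^3)$ planes, over all $j$. We preprocess each of these planes separately.

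If $T$ is convex, we compute its section by each plane in $O(n\log n)$ time. A face meets this convex polygon only if it contains the polygon or one of its sides meets the polygon. Binary search finds a common point, if there is one, in $O(\log n)$ time. This proves Theorem 1(b).

For arbitrary $T$, intersect its facets with each plane, replacing a facet contained in the plane by its edges. This gives $O(n)$ segments, some of which may be points. The replacement loses nothing: if a face of a box lies inside a coplanar facet, that facet also meets an adjacent face of the box.

A segment meets a face exactly when it has an endpoint in the face or meets one of its sides. For $n\le\sigma\le n^2$, planar triangle range queries [6] and segment intersection queries [1] take $O(n^{1+\delta}/\sqrt\sigma)$ time after $O(\sigma^{1+\delta})$ preprocessing. A witness is found, at a logarithmic extra factor, by descending a balanced tree of such structures.

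Take $\sigma=n^{4/3}$ and rescale $\delta$. Preprocessing costs $\tilde O(n^{7/3+\delta}/\varepsilon^3)$ in all, and each query costs $O(n^{1/3+\delta})$. This proves Theorem 1(c).

## 4 Lower Bounds

The *$q$-AP Hypothesis* [11, 12] says that, for every $\delta>0$, no $O(N^{2-\delta})$-time algorithm decides whether a set $A\subseteq\{1,\dots,N\}$ contains a nonconstant $q$-term arithmetic progression. Fischer [12] proposed it as a basis for geometric lower bounds after the 3SUM Hypothesis was refuted [2]. *SETH* [16] says that, for every $\gamma>0$, there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in $O(2^{(1-\gamma)N})$ time. We take both hypotheses, and Theorem 2, to refer to randomized word-RAM algorithms.

Both reductions use a *corridor* $[0,X]\times[-Y,Y]^{d-1}$. Its part with $x\ge X-1$ is the target. The rest has weight 1, except in the screens.

A *screen* is specified by an $x$-interval, an integer linear form $\phi(y)$, and a set of allowed integers. Over that interval the corridor is cut into parallel strips. A strip is *light* (weight 1) where $\phi(y)$ is within $\eta$ of an allowed integer, and *heavy* elsewhere.

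A *jacket* of $O(1)$ heavy boxes covers the lateral sides of the corridor. For P1 it also covers the end $x=X$. Thus $R$ is a box. A penetration either crosses the full thickness of the jacket or runs inside $R$ between the face $x=0$ and $T$.

*Proof of Theorem 2(a).* Let $X=2q+3$, $Y=N+1$ and $\eta=1/(4X^2)$. For $0\le i<q$, place a screen on $[2i,2i+1]$ with form $y_1+iy_2$ and allowed set $A$. Place one more on $[2q,2q+1]$ with form $y_2$ and allowed set $\{1,\dots,N\}$. Shrink both $y$-axes by the factor $Y$, and then add a jacket of thickness $X$. We keep the unshrunk coordinates for notation. The heavy weight is 2.

Then $n=O(N)$ and $w_{\max}\Delta=O(1)$. Clearing denominators gives coordinates of $O(\log N)$ bits, and we may pad the instance so that $n\ge N$. A progression with first term $a$ and difference $a'\ge1$ gives the line $y=(a,a')$, of cost $X-1$.

Conversely, take a penetration of cost below $X-1/2$. It cannot cross the jacket, so it spans $0\le x\le X-1$ inside $R$. It must be light on at least half of the $x$-interval of every screen.

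Suppose a screen's form sweeps an interval of length $l$ there. Then $l/2\le2\eta(l+1)$, so $l\le5\eta$. Consequently each form, evaluated at $y(0)$, is within $6\eta X$ of an allowed integer. Round $y(0)$ to an integer pair $(a,a')$. Then $a'\ge1$. Each $a+ia'$ with $i<q$ is within $6\eta X(q+1)<1$ of an element of $A$, and so belongs to $A$. Hence additive error below $1/2$ suffices to find a progression whenever one exists. ∎

*Proof of Theorem 2(b).* Take a $k$-CNF formula with $N$ variables, for large $N$. Put $D=2(d-1)$ and $\ell=\lceil\sqrt N\rceil$. Split the variables into at most $\ell$ blocks of at most $\ell$ variables. Give the blocks distinct primes in $(2^\ell,2^{\ell+1})$, and distribute them evenly among $D$ groups. The product of the primes of a group is at most $U=2^{(\ell+1)\lceil\ell/D\rceil}=2^{N/D+o(N)}$.

Call a line *integral* if the $D$ numbers $y_i(e)$, with $1\le i\le d-1$ and $e\in\{0,1\}$, are integers. Assign one of these numbers to each group. A block reads its truth values from the low bits of the residue of that number modulo its prime. By the Chinese remainder theorem, every assignment is encoded by an integral line with all $y_i(e)\in[0,U)$.

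For a clause $K$, let $Q_{i,e}$ be the product of the primes of the blocks that $K$ involves in the group of $y_i(e)$. Let $Q$ be the product of all $Q_{i,e}$, so $Q=2^{o(N)}$. Choose integers $x_K\ge4$ of size $2^{o(N)}$, distinct for distinct clauses, with $x_K\equiv e\pmod{Q_{i,e}}$ for all $i,e$. Put
$$\phi_K(y)=\sum_i\frac{Q}{Q_{i,0}Q_{i,1}}\,y_i .$$
On an integral line, $\phi_K(y(x_K))$ is congruent modulo $Q_{i,e}$ to a fixed unit times $y_i(e)$. Its residue modulo $Q$ therefore determines whether $K$ is satisfied.

Place a screen on $[x_K,x_K+\tau]$ with form $\phi_K$, allowing the integers with satisfying residues. For each $i$, also place screens of thickness $\tau$ starting at $x=2i-2$ and $x=2i-1$, with form $y_i$ and all integers allowed. Let $Z=2^{o(N)}$ be the largest sum of the coefficients of a form. Set
$$X=2+\max_Kx_K,\qquad Y=2UX,\qquad\eta=\frac1{10ZX},\qquad\tau=\frac{\eta}{ZY}.$$
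The jacket has thickness 1, and the heavy weight is $5Y/\tau$. Each screen has $O(ZY)$ strips, so $n=2^{N/D+o(N)}$. After clearing denominators, all numbers have $O(N)=O(\log n)$ bits.

The line encoding a satisfying assignment stays in the corridor. Each form changes by at most $ZU\tau<\eta$ across its screen. So the line meets no heavy region, and its cost is at most $2Y$.

Conversely, a penetration of cost at most $4Y$ has heavy length below $\tau$. It therefore runs inside $R$ between $x=0$ and $T$, has $|m|_\infty\le Y$, and has a light point in every screen. At the start of each screen, the form is then within $2\eta$ of an allowed integer.

Rounding at the screens with forms $y_i$ gives an integral line within $4\eta X$ of the penetration on $[0,X]$, in each coordinate. On this line, each $\phi_K(y(x_K))$ is within $2\eta+4\eta XZ<1$ of an allowed integer, and so is allowed. The line thus encodes a satisfying assignment.

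Finding a penetration of cost at most $2\,\mathrm{OPT}$ in $O(n^{D-\delta})$ time, where we may assume $\delta<1$, would therefore solve $k$-SAT in $2^{(1-\delta/D)N+o(N)}$ time for every $k$. This contradicts SETH. ∎

## References

[1] Agarwal, P.K., Sharir, M.: Applications of a new space-partitioning technique. *Discrete Comput. Geom.* **9** (1993) 11–38.

[2] Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).

[3] Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** (2008) 97–114.

[4] Basu, S., Pollack, R., Roy, M.-F.: On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* **43** (1996) 1002–1045.

[5] Birman, M.Š., Solomjak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* **2** (1967) 295–317.

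[6] Chazelle, B., Sharir, M., Welzl, E.: Quasi-optimal upper bounds for simplex range searching and new zone theorems. *Algorithmica* **8** (1992) 407–429.

[7] Chen, D.Z., Daescu, O., Hu, X., Wu, X., Xu, J.: Determining an optimal penetration among weighted regions in two and three dimensions. *Proc. 15th ACM Symp. on Comp. Geometry* (1999) 322–331; *J. Comb. Optim.* **5** (2001) 59–79.

[8] Chen, D.Z., Hu, X., Xu, J.: Optimal beam penetrations in two and three dimensions. *Proc. 11th Int. Symp. on Algorithms and Computation* (2000).

[9] Daescu, O., Mitchell, J.S.B., Ntafos, S., Palmer, J.D., Yap, C.K.: $k$-link shortest paths in weighted subdivisions. *Proc. 9th Workshop on Algorithms and Data Structures* (2005) 325–337.

[10] Daescu, O., Palmer, J.: Minimum separation in weighted subdivisions. *Int. J. Comput. Geom. Appl.* **19** (2009).

[11] Dudek, B., Fischer, N., Gokaj, G., Jin, C., Künnemann, M., Mao, X., Redzic, M.: Classifying identities: subcubic distributivity checking and hardness from arithmetic progression detection. *Proc. 58th ACM Symp. on Theory of Computing* (2026) 1453–1464.

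[12] Fischer, N.: Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162 (2026).

[13] Gajentaan, A., Overmars, M.H.: On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.* **5** (1995) 165–185.

[14] Haussler, D., Welzl, E.: $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* **2** (1987) 127–151.

[15] Hershberger, J., Suri, S.: A pedestrian approach to ray shooting: shoot a ray, take a walk. *J. Algorithms* **18** (1995) 403–431.

[16] Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. *J. Comput. System Sci.* **62** (2001) 367–375.

[17] Kirkpatrick, D.: Optimal search in planar subdivisions. *SIAM J. Comput.* **12** (1983) 28–35.

[18] Vigneron, A.: Geometric optimization and sums of algebraic functions. *Proc. 21st ACM-SIAM Symp. on Discrete Algorithms* (2010) 906–917.
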